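\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title[Intermittent control of the 1d Navier--Stokes system]{Controllability of the 1d linearized compressible Navier--Stokes system by intermittent controls: a sawtooth geometric condition}
\author{Claude}
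\date{Autonomous unpublished manuscript}
\keywords{Linearized compressible Navier--Stokes system, intermittent control, geometric control condition, spectral analysis, moments method}
\subjclass[2020]{76N06, 93B05, 93B60, 93C20}

\begin{document}

\begin{abstract}
We consider the one-dimensional compressible Navier--Stokes system on $(0,L)$, linearized around a constant flow of speed $1$, with Dirichlet conditions on the velocity at both ends and on the density at the inflow. We ask when the controls may be switched off. Call a \emph{ray} a path that follows the fluid to the outflow, runs back to the inflow in zero time, and starts again. Let the controls (boundary values, a mass source, a force in divergence form) be compactly supported in arbitrary prescribed open sets. We prove that the system is null-controllable in $L^2\times L^2$ if and only if these sets meet every ray and the Fattorini--Hautus condition holds. The latter is automatic unless there is only one control and it acts at the inflow. If one ray is missed, no eigenfunction can be driven to rest, however long one waits.

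For a single boundary control that satisfies the Fattorini--Hautus condition and acts in a bounded open set $E$ of times, null-controllability thus means that the map $E\to\R/L\Z$ is onto. We also prove that approximate controllability holds if this map is not one-to-one, and fails if it is one-to-one on $\overline E$. Two arbitrarily short pulses, one transit time apart, are then enough for approximate controllability.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

\subsection{The system under study}
Fix $b>0$ and $L>0$. After the rescaling of \cite[Section 1.1]{BCDK}, the isentropic Navier--Stokes system, linearized around a constant state with positive density and velocity, reads
\begin{equation}\label{sys}
\begin{cases}
\rho_t+\rho_x+bu_x=f_1&\text{in }(0,\infty)\times(0,L),\\
u_t-u_{xx}+u_x+b\rho_x=\partial_xf_2&\text{in }(0,\infty)\times(0,L),\\
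\rho(t,0)=h_1(t),\quad u(t,0)=h_2(t),\quad u(t,L)=h_3(t)&\text{for }t>0,\\
(\rho,u)(0,\cdot)=U_0=(\rho_0,u_0).
\end{cases}
\end{equation}
The fluid crosses the channel in time $L$. We have written five possible controls, and any of them may be absent. The force $\partial_xf_2$ will lie in the energy class $L^2(H^{-1})$.

Bhandari, Chowdhury, Dutta and Kumbhakar \cite{BCDK} took $b=L=1$ and proved null-controllability by $h_1$ alone in any time $T>1$, for data in $H^s_{per}\times L^2$ with $s>1/2$. To avoid the spectrum of the Dirichlet problem, they close the channel into a loop. They control the system with $\rho(t,0)=\rho(t,1)+p(t)$, and then set $h_1=\rho(\cdot,1)+p$. This control contains the outflow trace, so its support cannot be prescribed. We are led to the following question.

\smallskip
\emph{Is the loop only a technical device? In particular, can the control of the open channel be switched off, and at which times?}
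\smallskip

One might expect great freedom. When $b=0$, the density leaves by itself and the velocity can be controlled from the boundary during any short interval \cite{FR}. We show that for every $b>0$ the open channel does behave as a loop, and that this loop dictates where and when the controls must act.

\begin{definition}
A \emph{control} is a tuple $g=(f_1,f_2,h_1,h_2,h_3)$ of $L^2$ functions that vanish for large $t$. We regard $h_1,h_2$ as living on $\{x=0\}$ and $h_3$ on $\{x=L\}$. The union of the five supports is then a compact set $\supp g\subset[0,\infty)\times[0,L]$. The control \emph{drives $U_0$ to rest} if the solution $U=(\rho,u)$ satisfies $U(T)=0$ for every $T$ such that $g=0$ on $(T,\infty)$.
\end{definition}

\begin{definition}
The \emph{ray} of phase $\theta\in\R$ is the sawtooth
\[
\Gamma_\theta=\{(t,x)\in\R\times[0,L]:\ t-x\in\theta+L\Z\ \text{ or }\ t\in\theta+L\Z\}.
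\]
\end{definition}
Its \emph{slanted} parts are the paths of fluid particles. Its \emph{horizontal} parts lead from the outflow back to the inflow in zero time.

\subsection{Functional setting}
Let $H=L^2(0,L;\CC^2)$, with the bilinear pairing $\ip{(\rho,u)}{(\xi,\eta)}=\int_0^L(\rho\xi+u\eta)$. For real data, one can take the real part of any control below. The operator of \eqref{sys} and its adjoint are
\begin{align*}
A(\rho,u)&=(-\rho'-bu',\ u''-u'-b\rho'),&D(A)&=\{\rho\in H^1,\ \rho(0)=0,\ u\in H^2\cap H^1_0\},\\
A^*(\xi,\eta)&=(\xi'+b\eta',\ \eta''+\eta'+b\xi'),&D(A^*)&=\{\xi\in H^1,\ \xi(L)=0,\ \eta\in H^2\cap H^1_0\}.
\end{align*}
The reflection $x\mapsto L-x$ exchanges them. The boundary observations of $V=(\xi,\eta)$ are
\[
\B_1^*V=\xi(0),\qquad\B_2^*V=b\xi(0)+\eta'(0),\qquad\B_3^*V=-\eta'(L).
\]

\subsection{Notations}
Positive constants $C,c$ may change between occurrences, and $\sqrt\la$ is the principal root. We write $\hat y(\la)=\int y(t)e^{-\la t}dt$. By a \emph{Gevrey function} we mean $y\in C_c^\infty(\R)$ with $\|y^{(n)}\|_\infty\le C^{n+1}n!^{3/2}$. Repeated integration by parts gives
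\begin{equation}\label{gev}
|\hat y(\la)|\le Ce^{-c|\la|^{2/3}}\max_{t\in\supp y}|e^{-\la t}|,\qquad\la\in\CC.
\end{equation}
A \emph{bump} is a nonnegative Gevrey function of integral $1$. Every open interval supports one.

\subsection{Main results}
Let $Q_1,Q_2\subset(0,\infty)\times(0,L)$ and $E_1,E_2,E_3\subset(0,\infty)$ be arbitrary open sets, possibly empty, and put
\[
\OO=Q_1\cup Q_2\cup\big((E_1\cup E_2)\times\{0\}\big)\cup\big(E_3\times\{L\}\big).
\]
A control is \emph{admissible} if each $f_i\in L^2$ has compact support in $Q_i$, and each $h_i$ is in $H^1$ with compact support in $E_i$. Let $\NN\subset H$ be the space of states that some admissible control drives to rest.

To the sets $Q_1,Q_2,E_1,E_2,E_3$ we attach, in this order, the quantities $\xi,\eta',\B_1^*V,\B_2^*V,\B_3^*V$. The Fattorini--Hautus condition is:
\begin{itemize}
\item[(FH)] for each eigenfunction $V=(\xi,\eta)$ of $A^*$, some quantity attached to a non-empty set is non-zero.
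\end{itemize}
It depends only on which controls are present. By Lemma \ref{FH}, it holds for all $b,L$ if one of $Q_1,Q_2,E_3$ is non-empty, or if $E_1$ and $E_2$ both are. It also holds if $E_1\ne\emptyset$ and $b=L=1$.

\begin{theorem}[Geometric control condition]\label{main}
\leavevmode
\begin{itemize}
\item[(i)] If $\OO$ meets every ray, then $\NN$ is closed and has finite codimension. On $\NN$, the control can be chosen linear and continuous in $U_0$, with support in a fixed compact set.
\item[(ii)] $\NN=H$ if and only if $\OO$ meets every ray and {\rm(FH)} holds.
\end{itemize}
\end{theorem}

If $\OO\subset\{t<T\}$, this is null-controllability at time $T$. When the geometric condition fails, it fails even for the simplest data.

\begin{theorem}[One missed ray]\label{neg}
Let $g$ be a control whose support is disjoint from some ray. Let $U_0\ne0$ be a finite linear combination of generalized eigenfunctions of $A$. Then $U(T)\ne0$ for every $T>0$.
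\end{theorem}

The ray $\Gamma_\theta$ touches each end of the channel exactly at the times $\theta+L\Z$. Theorem \ref{main} therefore answers our question.

\begin{corollary}[Intermittent boundary control]\label{cor}
Suppose that only one boundary control $h_i$ is present, with $E_i=E$, and that {\rm(FH)} holds. Then $\NN=H$ if and only if $E+L\Z=\R$.
\end{corollary}

So the control must be on for a total time of at least $L$, whatever the horizon. A train of pulses $E=\bigcup_{n\ge0}(n\tau,n\tau+\delta)$ works for every $\delta>0$ if $\tau/L$ is irrational. If $\tau/L=p/q$ in lowest terms, it works exactly when $\delta>L/q$. With $\tau=L$, a control that is on $99\%$ of the time cannot bring a single eigenfunction to rest.

Approximate controllability obeys a different rule.

\begin{theorem}[Approximate controllability]\label{approx}
Suppose that only one boundary control $h_i$ is present, with $E_i=E\subset(0,T)$. Let $\mathcal R\subset H$ be the space of states $U(T)$ reached from $U_0=0$ with $h_i\in C_c^\infty(E)$.
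\begin{itemize}
\item[(i)] If {\rm(FH)} holds and $E$ contains two distinct times whose difference is in $L\Z$, then $\mathcal R$ is dense in $H$.
\item[(ii)] If $\overline E$ contains no such pair of times, then $\overline{\mathcal R}$ has infinite codimension.
\end{itemize}
\end{theorem}

\subsection{Literature on related controllability results}
With periodic conditions, the linearized system is null-controllable in large time from a fixed interior region; see Chowdhury, Mitra, Ramaswamy and Renardy \cite{CMRR}. Beauchard, Koenig and Le Balc'h \cite{BKL} found the minimal time for general parabolic--transport systems on the torus, and Koenig and Lissy \cite{KL} treated underactuated ones. Kumbhakar \cite{Kum} obtained sharp spaces for controls acting through the periodic boundary conditions. Moving controls for related equations are studied in \cite{MRR,CRZ}.

On an interval, Ervedoza, Glass, Guerrero and Puel \cite{EGGP} proved local exact controllability of the nonlinear system with boundary controls on both unknowns. For the linear Dirichlet problem, Chowdhury \cite{Cho} proved approximate controllability by an interior force, and Maity \cite{Mai} proved that null-controllability fails in small time. Renardy \cite{Ren} proved backward uniqueness. Hence waiting after the last action of the control is useless, but this says nothing about pauses before it.

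The closest work is \cite{BCDK}. As reported in \cite[Section 1]{Kum}, its result on the density control was later extended to $L^2\times L^2$. Section 8 of \cite{BCDK} leaves open the Dirichlet problem with the velocity control $h_3$. The special case $i=3$, $E=(0,T)$ of Corollary \ref{cor} solves it for all $b,L$ and $T>L$.

In all the controllability results above, the control is available during a whole time interval. Conditions on rays go back to Bardos, Lebeau and Rauch \cite{BLR} for the wave equation, and \cite{LLTT} treats time-dependent regions. We know of no earlier description of the effective control sets for \eqref{sys}, and of no earlier use of rays with an instantaneous return.

\subsection{Our approach}
The following picture guides the proofs. When a density wave of frequency $\tau$ reaches $x=L$, the condition $u(t,L)=0$ creates a viscous layer. The tail of this layer is felt at $x=0$ at once, where the boundary conditions launch a new density wave. One turn multiplies the amplitude by a gain $z(i\tau)$ of size about $|\tau|^{-3/2}e^{-L\sqrt{|\tau|/2}}$. Accordingly, the large eigenvalues solve $e^{\la L}=z(\la)$.

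For sufficiency, we replace $z$ by the transform of a kernel with very short support. This moves a control along a ray, with an error of size $e^{-c|k|^{2/3}}$ on the $k$-th moment. Gevrey cut-offs of order less than $2$ are a familiar tool for the heat equation \cite{MRR2}. The errors form a compact operator. We remove it by the invariance argument of \cite{BLR}, whose versions for null-controllability are in \cite{KL,Oli}.

For necessity, we substitute $1/z$ for $e^{-\la L}$ in the moments. If a ray is missed, the resulting function has too many zeros for its growth. A rational parametrization of the dispersion relation then carries its vanishing to the low eigenvalues. It also carries it to the viscous branch, which gives Theorem \ref{approx}(i).

\subsection{Paper organization}
Section \ref{s:wp} defines the solutions. Section \ref{s:spec} states the spectral facts, whose proofs are postponed to Section \ref{s:det}. Section \ref{s:obs} deals with the observation terms. Sections \ref{s:pos}, \ref{s:neg} and \ref{s:app} prove the three theorems, and Section \ref{s:rem} collects some remarks. We use the classical theorems of Hadamard, Jensen and Phragm\'en--Lindel\"of as found in \cite{Lev}.

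\section{Well-posedness}\label{s:wp}

For $U=(\rho,u)\in H^1\times H^2$ and $V\in D(A^*)$, with $A$ read as a differential expression, integration by parts gives
\begin{equation}\label{green}
\ip{AU}{V}=\ip{U}{A^*V}+\rho(0)\B_1^*V+u(0)\B_2^*V+u(L)\B_3^*V .
\end{equation}
For $U\in D(A)$ we have $\Re\ip{AU}{\overline U}=-\|u'\|_{L^2}^2-\frac12|\rho(L)|^2$. Formula \eqref{forward} below shows that $\la-A$ is onto for large $\la>0$, with compact inverse. So $A$ generates a contraction semigroup $S(t)$. By reflection so does $A^*$, and by \eqref{green} this semigroup is $S(t)^*$.

For any $V=(\xi,\eta)\in H^1\times H^2$, put
\[
\B(g(t),V)=\int_0^L\big(f_1(t)\xi-f_2(t)\eta'\big)dx+\sum_{i=1}^3h_i(t)\B_i^*V .
\]
The solution of \eqref{sys}, in the sense of transposition, is the function $U\in C([0,\infty);D(A^*)')$ given by
\begin{equation}\label{transp}
\ip{U(T)}{V}=\ip{U_0}{S(T)^*V}+\int_0^T\B\big(g(t),S(T-t)^*V\big)dt,\qquad V\in D(A^*).
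\end{equation}
For the smooth boundary controls of Theorem \ref{approx}, subtracting a lifting of the boundary value shows that $U(T)\in H$.

\section{A summary of the spectral properties of the adjoint operator}\label{s:spec}

\subsection{The eigenvalue problem}
Let $\Psi(\la)=(\xi,\eta)$ solve the differential system $A^*\Psi=\la\Psi$ with
\[
\xi(L)=\eta(L)=0,\qquad\eta'(L)=-1 .
\]
Put $D(\la)=\eta(0)$ and $\Phi(\la,x)=\Psi(\la,L-x)$. These are entire functions of $\la$. For $s\ne0$, define
\[
\Lambda(s)=s^2-s-b^2+\frac{b^2}s,\qquad m(s)=s-\frac{b^2}s,\qquad d(s)=s\Lambda'(s).
\]
Note that $\Lambda+m=sm=s^2-b^2$. On the connected open set $\mathcal S=\{s\ne0:d(s)\ne0\}$, let
\[
\psi(s,x)=\frac{e^{m(s)(L-x)}}{d(s)}\,(-b,s).
\]

\begin{lemma}\label{roots}
For $R$ large and $|\la|>R$, the equation $\Lambda(s)=\la$ has three distinct roots $s_0,s_+,s_-$. The root $s_0$ is holomorphic in $\{|\la|>R\}$, and $s_\pm$ are holomorphic in $\Omega=\{|\la|>R,\ |\arg\la|<3\pi/4\}$. With $m_j=m(s_j)$ and $d_j=d(s_j)$, as $\la\to\infty$,
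\begin{equation}\label{asy}
s_0\sim\frac{b^2}\la,\quad m_0=-\la-b^2+s_0^2,\quad d_0\sim-\la,\qquad s_\pm,\,m_\pm=\pm\sqrt\la+\tfrac12+o(1),\quad d_\pm\sim2\la .
\end{equation}
Moreover $\Psi(\la)=\psi(s_0)+\psi(s_+)+\psi(s_-)$.
\end{lemma}

It follows that for $|\la|>R$,
\begin{equation}\label{D}
D=P-\beta e^{-\la L},\qquad P=\sum_\pm\frac{s_\pm e^{m_\pm L}}{d_\pm},\qquad\beta=-\frac{s_0e^{(s_0^2-b^2)L}}{d_0}\sim\frac{b^2e^{-b^2L}}{\la^2}.
\end{equation}
Both $\beta$ and $P$ are holomorphic there, and $|P|\le Ce^{L\sqrt{|\la|}}$. In $\Omega$ we have $\Re\sqrt\la\ge c\sqrt{|\la|}$, so the term with $s_+$ dominates $P$. Increasing $R$, we define in $\Omega$ the \emph{gain}
\begin{equation}\label{z}
z=\frac\beta P\sim2b^2e^{-(b^2+1/2)L}\,\la^{-3/2}e^{-L\sqrt\la}
\end{equation}
and the function $\varphi=\la-L^{-1}\log z=\la+\sqrt\la+O(\log|\la|)$. Thus $D=P(1-e^{-L\varphi})$ in $\Omega$.

\subsection{Eigenvalues and eigenfunctions}

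\begin{proposition}\label{spec}
\leavevmode
\begin{itemize}
\item[(i)] The eigenvalues of $A$ and of $A^*$ are the zeros of $D$. At a zero $\mu$ of order $\nu$, the eigenspace of $A^*$ is spanned by $\Psi(\mu)$, and the generalized eigenspace has the basis $\partial_\la^j\Psi(\mu)$, $0\le j<\nu$.
\item[(ii)] Apart from finitely many, the zeros are simple and form a sequence $(\la_k)_{|k|\ge k_0}$ in $\Omega$ with
\begin{equation}\label{lk}
\la_k=\frac{2\pi ik}L-\sqrt{\frac{2\pi ik}L}+O(\log|k|),\qquad e^{\la_kL}=z(\la_k).
\end{equation}
The eigenfunctions $\Phi_k=\Phi(\la_k)$ and $\Psi_k=\Psi(\la_k)$ satisfy $\ip{\Phi_k}{\Psi_k}=D'(\la_k)$, and $|D'(\la_k)|\ge1$.
\item[(iii)] The operator function $D(\la)(\la-A)^{-1}$ is entire, and
\[
\big\|e^{\la L/2}D(\la)(\la-A)^{-1}\big\|\le Ce^{C\sqrt{|\la|}+L|\Re\la|/2}.
\]
The same holds for $A^*$.
\item[(iv)] The generalized eigenfunctions of $A^*$ span a dense subspace of $H$ and of $D(A^*)$. Those of $A$ span a dense subspace of $H$.
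\end{itemize}
\end{proposition}

Unlike the auxiliary operator of \cite{BCDK}, the Dirichlet operator has no parabolic branch of eigenvalues.

At $\la=\la_k$, the real parts of $\la$ and of the $m_j$ are $O(\sqrt{|k|})$. We call a sequence \emph{moderate} if it is $O(e^{C\sqrt{|k|}})$. Examples are $e^{\la_kt}$ for bounded $t$, $e^{\pm m_jx}$ for $x\in[0,L]$, and the $H^2$ norms of $\Phi_k$ and $\Psi_k$. We write $p_k\approx p_k'$ if
\[
|p_k-p_k'|\le Ce^{-c|k|^{2/3}}\quad\text{for large }|k| .
\]
When both sides depend linearly on a datum, the bound is understood to be multiplied by the norm of that datum. Multiplication by a moderate sequence preserves the relation $\approx$.

\section{Estimates of the observation terms}\label{s:obs}

\subsection{High frequencies}
In $\Omega$, put $N=-P/s_0$, $a_0=1$ and $a_\pm=e^{m_\pm L}/(d_\pm N)$. The equation $D(\la_k)=0$ says that $e^{m_0L}/d_0=N$ at $\la_k$. Hence
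\begin{equation}\label{Psik}
\Psi_k(x)=N\sum_{j\in\{0,+,-\}}a_j\,(-b,s_j)\,e^{-m_jx}\qquad\text{at }\la=\la_k .
\end{equation}
By \eqref{asy}, throughout $\Omega$,
\begin{equation}\label{apm}
|N|\asymp\big|\la^{1/2}e^{L\sqrt\la}\big|,\qquad a_+\sim-\frac{s_0}{s_+}\sim-b^2\la^{-3/2},\qquad|a_-|\le C\big|a_+e^{-2L\sqrt\la}\big| .
\end{equation}

\begin{lemma}\label{obs}
For $R$ large, the following hold.
\begin{itemize}
\item[(i)] For $i=1,2,3$ we have $\B_i^*\Psi_k=(N\gamma_i)(\la_k)$, where $\gamma_i$ is holomorphic in $\Omega$, $|N\gamma_i|\ge1$ and $z/\gamma_i=O(1/\la)$.
\item[(ii)] Write $\Psi_k=(\xi_k,\eta_k)$. Each of $\xi_k$ and $-\eta_k'$ equals $N\sum_j\alpha_je^{-m_jx}$ at $\la_k$, for some $\alpha_j$ holomorphic in $\Omega$ with
\[
|\alpha_0|\asymp1,\qquad c|\la|^{-3/2}\le|\alpha_+|\le C,\qquad|\alpha_-|\le C\big|\alpha_+e^{-2L\sqrt\la}\big| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
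Use \eqref{Psik}, the identity $s_jm_j=s_j^2-b^2$, and $\eta_k'(L)=-1$. We can take
\[
\gamma_1=-b\sum_ja_j\sim-b,\qquad\gamma_2=-\sum_ja_js_j^2\sim b^2\la^{-1/2},\qquad\gamma_3=1/N .
\]
Then (i) follows from \eqref{z} and \eqref{apm}. In (ii), take $\alpha_j=-ba_j$ for $\xi_k$, and $\alpha_j=(s_j^2-b^2)a_j$ for $-\eta_k'$.
\end{proof}

\subsection{All frequencies}

\begin{lemma}\label{FH}
Condition {\rm(FH)} holds in each of the following cases: {\rm(a)} one of $Q_1,Q_2,E_3$ is non-empty; {\rm(b)} $E_1$ and $E_2$ are non-empty; {\rm(c)} $E_1$ is non-empty and $b=L=1$.
\end{lemma}

\begin{proof}
For $\Psi(\mu)$ we have $\eta'(L)=-1$ and $\xi'(L)=b$, which gives (a). If $\B_1^*$ and $\B_2^*$ both vanish on an eigenfunction, then all its Cauchy data at $x=0$ vanish. This gives (b). Case (c) is essentially \cite[Lemma 4.1]{BCDK}; we include a short proof in Section \ref{s:c}.
\end{proof}

\section{Null-controllability by the method of moments}\label{s:pos}

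\subsection{Formulation of the moments problem}
To a control $g$ we associate the entire function
\[
\M_g(\la)=\int_0^\infty e^{-\la t}\B(g(t),\Psi(\la))\,dt .
\]
For $F$ entire, we write $D\mid F$ if $F/D$ is entire.

\begin{lemma}\label{mom}
Suppose $g=0$ on $(T,\infty)$. Then $U(T)=0$ if and only if $D\mid\ip{U_0}{\Psi}+\M_g$.
\end{lemma}

\begin{proof}
Put $F=\ip{U_0}{\Psi}+\M_g$. Let $\mu$ be a zero of $D$ of order $\nu$, and let $j<\nu$. Then $S(t)^*\partial_\la^j\Psi(\mu)=\partial_\la^j(e^{\la t}\Psi)(\mu)$. So \eqref{transp} gives $\ip{U(T)}{\partial_\la^j\Psi(\mu)}=\partial_\la^j(e^{\la T}F)(\mu)$. Now apply Proposition \ref{spec}(i) and (iv).
\end{proof}

\begin{lemma}\label{interp}
If $F$ is entire and $F(\la_k)\approx0$, there is $W_F\in H$ with $D\mid F-\ip{W_F}{\Psi}$. It has the form
\begin{equation}\label{W}
W_F=W_F^0+\sum_{|k|\ge k_0}\frac{F(\la_k)}{D'(\la_k)}\,\Phi_k ,
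\end{equation}
where $W_F^0$ is a linear function of finitely many values and derivatives of $F$.
\end{lemma}

\begin{proof}
The series converges because $\|\Phi_k\|$ is moderate. For the finitely many other eigenvalues $\mu$, the generalized eigenspaces of $A$ and $A^*$ are in duality. Choose $W_F^0$ in the sum of those of $A$ so that $\ip{W_F^0}{\partial_\la^j\Psi(\mu)}=F^{(j)}(\mu)$ for $j$ below the order of $\mu$. Generalized eigenfunctions of $A$ and $A^*$ for distinct eigenvalues pair to zero, so the claim follows.
\end{proof}

\subsection{Moving a control along a ray}

\begin{lemma}\label{ker}
Let $\delta>0$. To every bounded holomorphic function $\sigma$ on $\Omega$ one can associate, linearly, a distribution $\kappa[\sigma]$ supported in $[0,\delta]$ such that
\begin{equation}\label{kerest}
\big|\widehat{\kappa[\sigma]}(\la)-\sigma(\la)\big|\le Ce^{-c|\la|^{2/3}}\sup|\sigma|\qquad\text{for }\la\in i\R\cup\{\la_k\}_k,\ |\la|\ge C .
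\end{equation}
For $p\in\{0,1\}$ and $\tau\in\R$ we also have $|\widehat{\kappa[\sigma]}(i\tau)|\le C(1+|\tau|)^{-p}\sup|\la^p\sigma|$. The constants may depend on $R$ and $\delta$, but not on $\sigma$.
\end{lemma}

\begin{proof}
Take a bump $\omega$ in $(0,\delta)$ and put $\chi(t)=\int_t^\infty\omega$. Let $\mathcal C$ be the boundary of $\{|\mu|>2R,\ |\arg\mu|<2\pi/3\}$, oriented from the lower to the upper half-plane. On $\mathcal C$ we have $\Re\mu\le2R$, so
\[
\kappa_0(t)=\mathbf 1_{t>0}\,\frac{\chi(t)}{2\pi i}\int_{\mathcal C}\frac{\sigma(\mu)}{\mu^2}e^{\mu t}d\mu
\]
is bounded by $C\sup|\sigma|$. Set $\kappa[\sigma]=\kappa_0''$.

We have $\int_0^\infty\chi e^{-wt}dt=(1-\hat\omega(w))/w$. For $\la$ as in \eqref{kerest}, Cauchy's formula therefore gives
\[
\hat\kappa_0(\la)=\frac{\sigma(\la)}{\la^2}-\frac1{2\pi i}\int_{\mathcal C}\frac{\sigma(\mu)}{\mu^2}\,\frac{\hat\omega(\la-\mu)}{\la-\mu}\,d\mu .
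\]
In this integral $|\la-\mu|\ge|\la|/4$ and $\Re(\mu-\la)\le C\sqrt{|\la|}$. So \eqref{gev} yields \eqref{kerest}. The last bound follows from \eqref{kerest} for large $|\tau|$, and from the bound on $\kappa_0$ for the other $\tau$.
\end{proof}

The next lemma represents the initial state as a signal sent in the past.

\begin{lemma}\label{signal}
For each $\delta>0$ there is a bounded linear map $U_0\mapsto y$ from $H$ to $L^2(-L,\delta)$ such that $\ip{U_0}{\Psi_k}\approx N(\la_k)\hat y(\la_k)$.
\end{lemma}

\begin{proof}
By \eqref{asy} and \eqref{apm}, the sum in \eqref{Psik} equals
\[
e^{\la x}\big[(-be^{b^2x},0)+v_x^0(\la)\big]+v_x^1(\la),
\]
where $v_x^1$ collects the terms $j=\pm$. Both $v_x^0$ and $v_x^1$ are holomorphic in $\Omega$ and are $O(1/\la)$, uniformly in $x\in[0,L]$. Apply Lemma \ref{ker} to their components, with $p=1$. The kernels are bounded in $L^2$ uniformly in $x$. The function
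\[
y(t)=-be^{-b^2t}\rho_0(-t)\mathbf 1_{(-L,0)}(t)+\int_0^LU_0(x)\cdot\big(\kappa[v_x^0](t+x)+\kappa[v_x^1](t)\big)dx
\]
then has the required properties, by \eqref{kerest}.
\end{proof}

\begin{lemma}\label{move}
Let $\theta\in[-L,0]$, and suppose that $\OO$ meets $\Gamma_\theta$. Then there are $\eps>0$ and a bounded linear map $y\mapsto g$, from $L^2(\theta-\eps,\theta+\eps)$ to admissible controls with fixed compact supports, such that $\M_g(\la_k)\approx N(\la_k)\hat y(\la_k)$.
\end{lemma}

\begin{proof}
Pick $(t_*,x_*)\in\OO\cap\Gamma_\theta$. We use only one component of $g$, whose set contains this point. Apply Lemma \ref{ker} with $\delta=\eps$. If $0<x_*<L$, let $\omega$ be a bump in $(x_*-\eps,x_*+\eps)$. Each control below is supported within $O(\eps)$ of $(t_*,x_*)$, so its support is admissible for small $\eps$. We use throughout that $z^ne^{-n\la L}=1$ at $\la_k$.

\emph{Case 1: a boundary control $h_i$.} Here $t_*=\theta+nL$, and $n\ge1$ because $t_*>0\ge\theta$. By Lemma \ref{obs}(i), $\sigma=z^n/\gamma_i$ is $O(1/\la)$. Hence
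\[
h_i(t)=(\kappa[\sigma]*y)(t-nL)
\]
satisfies $\|h_i\|_{H^1}\le C\|y\|_{L^2}$. At $\la_k$ we get $\M_g=N\gamma_i\hat h_i\approx N\hat y$.

In the two remaining cases the control is an interior one, $f=f_1$ or $f=f_2$. Lemma \ref{obs}(ii) gives
\begin{equation}\label{Mint}
\M_g=N\sum_j\alpha_j\int_0^L\hat f(\la,x)e^{-m_jx}dx\qquad\text{at }\la=\la_k .
\end{equation}
At $\la_k$ we have $|m_\pm-m_0|\sim|\la_k|$ and $\Re(m_\pm-m_0)=O(\sqrt{|k|})$. So \eqref{gev} gives
\begin{equation}\label{cross}
\hat\omega(m_\pm-m_0)\approx0,\qquad\hat\omega(m_0-m_+)\approx0 .
\end{equation}

\emph{Case 2: an interior point of a slanted part.} Here $t_*-x_*=\theta+nL$, and $n\ge0$ because $t_*-x_*>-L$. The functions $\sigma_x=z^ne^{(s_0^2-b^2)x}/\alpha_0$ are uniformly bounded on $\Omega$. Put
\[
f(t,x)=\omega(x)\,(\kappa[\sigma_x]*y)(t-x-nL).
\]
Then $\|f\|_{L^2}\le C\|y\|_{L^2}$, and $\hat f\approx\omega(x)\hat y\,e^{m_0x}/\alpha_0$ at $\la_k$, uniformly in $x$. By \eqref{Mint} and \eqref{cross},
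\[
\M_g\approx N\hat y\Big(1+\sum_\pm\frac{\alpha_\pm}{\alpha_0}\hat\omega(m_\pm-m_0)\Big)\approx N\hat y .
\]

\emph{Case 3: an interior point of a horizontal part.} Here $t_*=\theta+nL$ with $n\ge1$. Put $\alpha=\alpha_++\alpha_-\hat\omega(m_--m_+)$. In $\Omega$ we have $|\hat\omega(m_--m_+)|\le C|e^{2(x_*+\eps)\sqrt\la}|$, and $x_*+\eps<L$. Thus $\alpha\sim\alpha_+$. After increasing $R$ we have $|\alpha|\ge c|\la|^{-3/2}$ on $\Omega$. By \eqref{z} and $n\geq1$, the functions $\sigma_x=z^ne^{m_+x}/\alpha$ are uniformly bounded there. Put
\[
f(t,x)=\omega(x)\,(\kappa[\sigma_x]*y)(t-nL).
\]
Then $\|f\|_{L^2}\le C\|y\|_{L^2}$, and $\hat f\approx\omega(x)\hat y\,e^{m_+x}/\alpha$ at $\la_k$. By \eqref{Mint} and \eqref{cross},
\[
\M_g\approx N\hat y\Big(1+\frac{\alpha_0}\alpha\hat\omega(m_0-m_+)\Big)\approx N\hat y .\qedhere
\]
\end{proof}

\subsection{Proof of the null-controllability result}

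\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: finite codimension.} Suppose that $\OO$ meets every ray. Finitely many of the intervals of Lemma \ref{move} cover $[-L,0]$, and hence cover $[-L,\delta]$ for some $\delta>0$. Given $U_0$, take $y$ from Lemma \ref{signal}. Cut $-y$ by indicator functions into pieces supported in these intervals, and add up the controls given by Lemma \ref{move}.

We obtain an admissible control $\mathcal PU_0$, linear and bounded in $U_0$, with fixed compact supports. The function $F=\ip{U_0}{\Psi}+\M_{\mathcal PU_0}$ satisfies
\[
|F(\la_k)|\le Ce^{-c|k|^{2/3}}\|U_0\| .
\]
Put $\mathcal KU_0=W_F$. By \eqref{W}, $\mathcal K$ is a norm-convergent sum of bounded operators of finite rank, so it is compact on $H$. By Lemmas \ref{mom} and \ref{interp}, the control $\mathcal PU_0$ drives $U_0-\mathcal KU_0$ to rest.

Thus $\NN$ contains the range of $I-\mathcal K$, which is closed and of finite codimension. So $\NN$ has these two properties as well. On that range, compose $\mathcal P$ with a bounded right inverse of $I-\mathcal K$. On a finite-dimensional complement in $\NN$, choose controls for a basis. This proves (i).

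\emph{Step 2: invariance.} The supports in Step 1 are fixed compact subsets of the open sets. So there is $\tau_0>0$ such that each selected control $g$ vanishes on $[0,\tau_0]$, and $g(\cdot+\tau)$ is admissible for $0\le\tau\le\tau_0$. If $g$ drives $U_0$ to rest, then $g(\cdot+\tau)$ drives $S(\tau)U_0$ to rest. Hence $S(t)\NN\subset\NN$ for all $t\ge0$.

If $\NN\ne H$, its annihilator is a non-zero finite-dimensional space that is invariant under $S(t)^*$. It therefore contains an eigenfunction $\Psi(\mu)$.

\emph{Step 3: sufficiency in (ii).} Assume (FH), and suppose that $\Psi(\mu)$ annihilates $\NN$. The eigenfunction is analytic in $x$, so a non-zero $\xi$ or $\eta'$ vanishes on no interval. We can thus choose an admissible control $g(t)=\omega(t)g_0$ with $\B(g_0,\Psi(\mu))\ne0$. Here $\omega$ is a bump, narrow enough that $\hat\omega(\mu)\ne0$.

Then $\M_g=\hat\omega\,\B(g_0,\Psi)$, so $\M_g(\la_k)\approx0$ by \eqref{gev}. By Lemmas \ref{mom} and \ref{interp}, $U_0=-W_{\M_g}$ lies in $\NN$. But $\ip{U_0}{\Psi(\mu)}=-\M_g(\mu)\ne0$, a contradiction. So $\NN=H$.

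\emph{Step 4: necessity in (ii).} If (FH) fails at $\mu$, then $\M_g(\mu)=0$ for every admissible $g$, and $\Psi(\mu)$ annihilates $\NN$. If $\OO$ misses a ray, then $\NN\ne H$ by Theorem \ref{neg}, which we prove next.
\end{proof}

\section{Lack of null-controllability when a ray is missed}\label{s:neg}

\subsection{A uniqueness lemma}

\begin{lemma}\label{jensen}
Let $G$ be holomorphic on $\mathcal S$, and let $\ell<L/2$. Suppose that $|G(s_0(\la))|\le Ce^{C\sqrt{|\la|}+\ell|\Re\la|}$ for $|\la|>R$, and that $G(s_0(\la_k))=0$ for large $|k|$. Then $G=0$ on $\mathcal S$.
\end{lemma}

\begin{proof}
Suppose that $G\circ s_0\not\equiv0$, and let $I(r)$ be the mean of $\log|G\circ s_0|$ on $|\la|=r$. The growth bound gives $I(r)\le(2\ell/\pi+o(1))r$.

Let $n(r)$ count the zeros in $2R<|\la|\le r$. By \eqref{lk}, $n(r)\ge(L/\pi+o(1))r$. Jensen's formula in an annulus gives
\[
I(r)=\int_{2R}^r\frac{n(t)}t\,dt+O(\log r)\ge(L/\pi+o(1))r ,
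\]
a contradiction. So $G$ vanishes on a punctured neighbourhood of $0$, and hence on the connected set $\mathcal S$.
\end{proof}

We shall combine this lemma with the function
\begin{equation}\label{zeta}
\zeta(s)=e^{-\Lambda(s)L}\Big(1-D(\Lambda(s))\,\frac{d(s)}s\,e^{-m(s)L}\Big),
\end{equation}
which is holomorphic for $s\ne0$. By \eqref{D}, $\zeta(s_0(\la))=P/\beta$, so $\zeta$ is the analytic continuation of $1/z$. In particular,
\begin{equation}\label{zeta0}
|\zeta(s_0(\la))|\le Ce^{C\sqrt{|\la|}}\quad\text{for }|\la|>R,\qquad\zeta(s_0(\la_k))=e^{-\la_kL}.
\end{equation}

\subsection{Proof of the negative result}

\begin{proof}[Proof of Theorem \ref{neg}]
Suppose that $U(T)=0$. We may replace $g$ by $0$ after time $T$. By Lemma \ref{mom}, $D\mid\ip{U_0}{\Psi}+\M_g$. For large $|k|$ we have $\ip{U_0}{\Psi_k}=0$, and so $\M_g(\la_k)=0$.

Let $\Gamma_\theta$ be the missed ray, with $\theta\in(-L,0]$. For $n\ge0$, let $g_n$ be the restriction of $g$ to the set where $t-x+L-\theta\in(nL,(n+1)L)$. Let $\tilde g_n$ be its restriction to the set where $t-\theta\in(nL,(n+1)L)$. Then $g=\sum g_n=\sum\tilde g_n$, and both sums are finite. Put $t_n=\theta+(n+\frac12)L$. Since $\supp g$ is compact and misses $\Gamma_\theta$, there is $\ell<L/2$ such that
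\begin{equation}\label{gap}
|t-x+L-t_n|\le\ell\ \text{ on }\supp g_n,\qquad|t-t_n|\le\ell\ \text{ on }\supp\tilde g_n .
\end{equation}

For $s\in\mathcal S$ and $\la=\Lambda(s)$, define
\[
J_n(s)=\int e^{-\la(t-t_n)}\Big[\B\big(g_n(t),\psi(s)\big)+\B\big(\tilde g_n(t),\Psi(\la)-\psi(s)\big)\Big]dt,\qquad G=\sum_nJ_n\zeta^n .
\]
These functions are holomorphic on $\mathcal S$, and $e^{\la t_0}\M_g(\la)=\sum_nJ_n(s)e^{-n\la L}$. By \eqref{zeta}, $e^{-n\la L}-\zeta^n$ is the product of $D(\la)$ and a holomorphic function of $s$. Hence
\begin{equation}\label{division}
e^{\Lambda(s)t_0}\M_g(\Lambda(s))=G(s)+D(\Lambda(s))\,\widetilde G(s),
\end{equation}
with $\widetilde G$ holomorphic on $\mathcal S$. In particular, $G(s_0(\la_k))=0$ for large $|k|$.

Now take $s=s_0(\la)$. By Lemma \ref{roots}, $\psi(s_0)$ and its $x$-derivative are bounded by $C|e^{-\la(L-x)}|$. The function $\Psi(\la)-\psi(s_0)=\psi(s_+)+\psi(s_-)$ and its $x$-derivative are bounded by $Ce^{C\sqrt{|\la|}}$. With \eqref{gap} and \eqref{zeta0}, this gives the growth bound of Lemma \ref{jensen}. So $G=0$ on $\mathcal S$.

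Let $\mu$ be any zero of $D$. The cubic $s(\Lambda(s)-\mu)=s^3-s^2-(\mu+b^2)s+b^2$ has a simple root $s_*$. Indeed, it would otherwise equal $(s-\frac13)^3$, whose constant term is negative. Then $s_*\in\mathcal S$, and $\Lambda$ is invertible near $s_*$. By \eqref{division}, $\M_g/D$ is holomorphic near $\mu$.

Thus $D\mid\M_g$, and so $D\mid\ip{U_0}{\Psi}$. Proposition \ref{spec}(i) and (iv) now give $U_0=0$, a contradiction.
\end{proof}

\section{Approximate controllability by short pulses}\label{s:app}

\subsection{Two pulses on the same ray}

\begin{proof}[Proof of Theorem \ref{approx}(i)]
Let $V_0\in H$ annihilate $\mathcal R$. Choose $t_1$ and $t_2=t_1+nL$ in $T-E$, with $n\ge1$. Take $\eps>0$ so small that $[t_j-3\eps,t_j+3\eps]\subset T-E$ for $j=1,2$. With a bump $\omega$ in $(0,\eps)$, put
\[
V=\int\omega(\tau)S(\tau)^*V_0\,d\tau\in D(A^*),\qquad w(t)=\B_i^*S(t)^*V .
\]
Replacing a control $h_i$ by $h_i(\cdot+\tau)$ replaces $U(T)$ by $S(\tau)U(T)$. So $V$ annihilates the states reached by smooth controls supported within $\eps$ of $T-t_j$. By \eqref{transp}, $w=0$ on $[t_j-\eps,t_j+\eps]$.

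Consider the meromorphic functions
\[
F_t(\la)=\B_i^*(\la-A^*)^{-1}S(t)^*V,\qquad\text{equal to }\int_0^\infty e^{-\la\tau}w(t+\tau)\,d\tau\ \text{ for }\Re\la>0 .
\]
The vanishing of $w$ gives $F_{t_j}=e^{-\eps\la}F_{t_j+\eps}=e^{\eps\la}F_{t_j-\eps}$. Use the first expression for $\Re\la\ge0$ and the second for $\Re\la\le0$. The bound of Proposition \ref{spec}(iii) also holds in the norm of $D(A^*)$. So the entire functions $G_j=e^{\la L/2}DF_{t_j}$ satisfy
\[
|G_j(\la)|\le Ce^{C\sqrt{|\la|}+(L/2-\eps)|\Re\la|}.
\]

The function $F_{t_1}-e^{-n\la L}F_{t_2}=\int_0^{nL}e^{-\la\tau}w(t_1+\tau)d\tau$ is entire. So $G_1-e^{-n\la L}G_2$ vanishes at every $\la_k$. By \eqref{zeta0} and Lemma \ref{jensen},
\[
G_1(\Lambda(s))=\zeta(s)^nG_2(\Lambda(s))\qquad\text{on }\mathcal S .
\]
Evaluate this at $s_0(\la)$ and at $s_+(\la)$, and subtract. We get $\big(\zeta(s_0)^n-\zeta(s_+)^n\big)G_2(\la)=0$. As $\la\to+\infty$, we have $\zeta(s_0)=1/z\to\infty$. On the other hand $D\sim s_+e^{m_+L}/d_+$, so $\zeta(s_+)\to0$. Therefore $G_2=0$, that is, $F_{t_2}=0$.

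Suppose that $V\ne0$. By Proposition \ref{spec}(iv), some spectral projection of $V$ is non-zero, and then so is that of $S(t_2)^*V$. So $(\la-A^*)^{-1}S(t_2)^*V$ has a pole, whose leading coefficient is an eigenfunction. By (FH), $F_{t_2}$ has a pole too, a contradiction. Hence $V=0$, and letting $\eps\to0$ gives $V_0=0$.
\end{proof}

\subsection{Pulses on distinct rays}
We need a formula of Poisson type. Fix a large $R_1$ different from all the $|\la_k|$. For a Gevrey function $y$, put
\[
\mathcal Ty(t)=\sum_{|\la_k|>R_1}\frac{\hat y(\la_k)}{L\varphi'(\la_k)}\,e^{\la_kt},\qquad t\in\R .
\]

\begin{lemma}\label{poisson}
There is a real-analytic function $r$ on $X=\R\setminus\{nL:n\in\Z,\ n\ne0\}$ such that $\mathcal Ty(t)=y(t)+(r*y)(t)$ whenever $y$ is a Gevrey function and $t-\supp y\subset X$.
\end{lemma}

\begin{proof}
By linearity, we may assume that $t-\supp y$ lies in one component of $X$. Put $q=e^{-L\varphi}=ze^{-\la L}$, so that $|q|=|e^{-\la L}|e^{O(\sqrt{|\la|})}$. The residue of $1/(1-q)$ at $\la_k$ is $1/(L\varphi'(\la_k))$.

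We work in $\Sigma=\{|\la|>R_1,\ \pi/3<|\arg\la|<2\pi/3\}$, where $\varphi\sim\la$ and $\varphi'\to1$. We close contours by the arcs $|\varphi|=(2j+1)\pi/L$, of length $O(j)$. On these arcs $\varphi$ is at distance at least $\pi/L$ from $(2\pi i/L)\Z$, so
\[
|1-q|\ge c\max(1,|q|).
\]
This bound also holds on the half-lines $|\arg\la|\in\{\pi/3,\pi/2,2\pi/3\}$, $|\la|\ge R_1$, along which $q$ tends to $0$ or $\infty$.

\emph{The component $(nL,(n+1)L)$, $n\ne-1,0$.} We have $|q^{n+1}/(1-q)|\le C\min(|q|^{n+1},|q|^n)$ on the above curves. Use the first bound for $\Re\la\ge0$ and the second for $\Re\la\le0$. With \eqref{gev}, the integrand below is $O(e^{-c|\la|^{2/3}})$ on the closing arcs. Since $q(\la_k)=1$, the residue theorem gives
\[
\mathcal Ty(t)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{q^{n+1}}{1-q}\,\hat y\,e^{\la t}d\la=(r*y)(t),\qquad r(\tau)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{q^{n+1}}{1-q}\,e^{\la\tau}d\la .
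\]
The last integrand decays exponentially, locally uniformly for complex $\tau$ near the component. So $r$ is analytic there.

\emph{The component $(-L,L)$.} All the poles lie in $\Sigma'=\Sigma\cap\{\Re\la<0\}$. In the same way,
\[
\mathcal Ty(t)=\frac1{2\pi i}\int_{\partial\Sigma'}\frac{\hat y\,e^{\la t}}{1-q}\,d\la .
\]
The half-lines $|\arg\la|=2\pi/3$ and the arcs $|\la|=R_1$ contribute a kernel that is analytic for $\tau>-L$. On the imaginary half-lines, write $\frac1{1-q}=1+\frac q{1-q}$. By Fourier inversion, the term $1$ gives $y(t)$ minus the convolution of $y$ with $\sin(R_1\tau)/(\pi\tau)$. For the term $q/(1-q)$, move the contour to $|\arg\la|=\pi/3$, which crosses no pole. This term contributes a kernel that is analytic for $\tau<L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}(ii)]
The compact set $K=T-\overline E$ injects into $\R/L\Z$. Its image is not the whole circle, because a circle does not embed in $\R$. Choose $t_*$ whose class is outside this image. Then some compact neighbourhood $K'$ of $K\cup\{t_*\}$ satisfies $K'-K'\subset X$. Let $\chi$ be a Gevrey function supported in $K'$, equal to $1$ on $K$ and on an open interval $I\ni t_*$ disjoint from $K$.

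The operator $y\mapsto\chi\,(r*y)$ is compact on $L^2(K')$. So the equation
\[
y+\chi\,(r*y)=y_0
\]
can be solved, linearly in $y_0$, for all $y_0$ in an infinite-dimensional space of Gevrey functions supported in $I$. Since $r*y$ is analytic near $K'$, the solution $y$ is a Gevrey function. Lemma \ref{poisson} gives $\mathcal Ty=y_0$ on $K\cup I$. In particular, $\mathcal Ty=0$ on $K$.

By \eqref{gev} and Lemma \ref{obs}(i), the series
\[
V=\sum_{|\la_k|>R_1}\frac{\hat y(\la_k)}{L\varphi'(\la_k)}\,\frac{\Psi_k}{\B_i^*\Psi_k}
\]
converges in $D(A^*)$, and $\B_i^*S(t)^*V=\mathcal Ty(t)$ for $t\ge0$. By \eqref{transp}, $V$ annihilates $\mathcal R$. If $V=0$, pairing with the $\Phi_k$ shows that $\mathcal Ty=0$, and so $y_0=0$. The annihilator of $\mathcal R$ is therefore infinite-dimensional.
\end{proof}

\section{Detailed spectral analysis}\label{s:det}

In the variables $Y=(-\rho/b,\ u,\ u'-b\rho)$, the equation $(\la-A)(\rho,u)=(F_1,F_2)$ becomes
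\[
Y'=MY+F,\qquad M=\begin{pmatrix}-\la-b^2&0&1\\-b^2&0&1\\-b^2&\la&1\end{pmatrix},\qquad F=-\begin{pmatrix}F_1/b\\0\\F_2\end{pmatrix}.
\]
The boundary conditions are $Y_1(0)=Y_2(0)=Y_2(L)=0$. The function $\Phi(\la)$ corresponds to $Y=e^{xM}e_3$, where $e_3=(0,0,1)$. Thus $D=(e^{LM})_{23}$.

\subsection{Proof of Lemma \ref{roots}}
The function $\Lambda$ has a simple pole at $0$ with residue $b^2$, and $\Lambda(s)=(s-\frac12)^2+O(1)$ at infinity. Inverting it near these two points gives the three roots and \eqref{asy}.

If $\Lambda(s)=\la$, then $(1,s,s^2)$ is an eigenvector of $M$ with eigenvalue $m(s)$. The monic cubic $s(\Lambda(s)-\la)$ has derivative $d_j$ at $s_j$. Lagrange's identities therefore give $e_3=\sum_j(1,s_j,s_j^2)/d_j$. Applying $e^{(L-x)M}$ yields the formula for $\Psi$.\qed

\subsection{Proof of Proposition \ref{spec}}
(i) If $D(\la)\ne0$, the boundary value problem has the unique solution
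\begin{equation}\label{forward}
Y(x)=\int_0^xe^{(x-x')M}F(x')\,dx'-\frac1{D(\la)}\Big[\int_0^Le^{(L-x')M}F(x')\,dx'\Big]_2\,e^{xM}e_3 .
\end{equation}
If $D(\mu)=0$, the eigenfunctions of $A$ are the multiples of $\Phi(\mu)$. Those of $A^*$ are the multiples of $\Psi(\mu)$.

The functions $\Psi^j=\partial_\la^j\Psi(\mu)/j!$ satisfy $(A^*-\mu)\Psi^j=\Psi^{j-1}$, with $\Psi^{-1}=0$, and the two boundary conditions at $L$. Their second component at $0$ is $D^{(j)}(\mu)/j!$. So those with $j<\nu$ form a Jordan chain. Conversely, by uniqueness for the Cauchy problem at $L$ and induction, a generalized eigenfunction has the form $\sum_{j\le n}c_j\Psi^j$ with $c_n\ne0$. If $n\ge\nu$, its image under $(A^*-\mu)^{n-\nu}$ violates the condition at $0$. So $n<\nu$.

(ii) By \eqref{D},
\begin{equation}\label{left}
|D(\la)|\ge c|\la|^{-2}|e^{-\la L}|\qquad\text{for large }\la\text{ with }|\arg\la|\ge2\pi/3 .
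\end{equation}
So the large zeros lie in $\Omega$, where they solve $\varphi(\la)=2\pi ik/L$ for some $k\in\Z$. Recall that $\varphi(\la)-\la=O(\sqrt{|\la|})$. Hence bounded values of $k$ give finitely many zeros. For large $|k|$, any solution lies in the disc $|\la-2\pi ik/L|<|k|/L$. By Rouch\'e's theorem this disc contains exactly one, and it is simple. The expansion of $\varphi$ gives \eqref{lk}.

Cauchy's estimates give $\varphi'\to1$ in $|\arg\la|\le2\pi/3$. So $|D'(\la_k)|=L|P\varphi'|(\la_k)\to\infty$. Finally, \eqref{green} gives $(\la-\la_k)\ip{\Phi(\la)}{\Psi_k}=D(\la)$, and we let $\la\to\la_k$.

(iii) Formula \eqref{forward} shows that $D(\la)(\la-A)^{-1}$ is entire. For large $\la$, the matrix $M$ is diagonalized by a Vandermonde matrix, which is polynomially bounded together with its inverse. By \eqref{asy}, for $0\le x\le L$,
\[
\|e^{xM}\|\le Ce^{C\sqrt{|\la|}}\ \text{ if }\Re\la\ge0,\qquad\|e^{-xM}\|\le Ce^{C\sqrt{|\la|}}\ \text{ if }\Re\la\le0 .
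\]
For $\Re\la\ge0$, the claim follows from \eqref{forward}. For $\Re\la\le0$, write instead
\[
Y(x)=e^{(x-L)M}Y(L)-\int_x^Le^{(x-x')M}F(x')\,dx',\qquad Y(L)=(c_1,0,c_3).
\]
The conditions $Y_1(0)=Y_2(0)=0$ form a linear system for $(c_1,c_3)$. Its determinant $\Delta$ is the minor of $e^{-LM}$ on rows $1,2$ and columns $1,3$. The cofactor formula for the inverse matrix gives
\[
\Delta=-(e^{LM})_{23}\det e^{-LM}=-De^{(\la+b^2-1)L}.
\]
By Cramer's rule, $\|\Delta\,(\la-A)^{-1}\|\le Ce^{C\sqrt{|\la|}}$, which is the claim. Reflection gives it for $A^*$.

(iv) We follow the idea of Renardy's proof of backward uniqueness \cite{Ren}. Let $U\in H$ annihilate all generalized eigenfunctions of $A^*$. Then all its spectral projections vanish. For $V\in H$, the function $\phi(\la)=\ip{(\la-A)^{-1}U}{V}$ is thus entire. By (iii) it is a quotient of entire functions of exponential type, so it has order at most $1$.

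We have $|\phi|\le C/\Re\la$ for $\Re\la>0$. By (iii) and \eqref{left}, $|\phi|\le Ce^{C\sqrt{|\la|}}$ for $|\arg\la|\ge2\pi/3$. Apply the Phragm\'en--Lindel\"of theorem to $\phi\,e^{-C'\sqrt\la}$, with $C'$ large, in the two sectors $\pi/3\le|\arg\la|\le2\pi/3$. This extends the last bound to all of $\CC$. A second application, in the half-plane $\Re\la\le1$, shows that $\phi$ is bounded. Since $\phi(+\infty)=0$, we get $\phi=0$, and so $U=0$.

The span is therefore dense in $H$. It is dense in $D(A^*)$ because $(1-A^*)^{-1}$ maps it onto itself. The statement for $A$ follows by reflection.\qed

\subsection{Proof of Lemma \ref{FH}(c)}\label{s:c}
Let $b=L=1$, and suppose that $D(\la)=0$ and $\B_1^*\Psi(\la)=0$. Then $e_3$ is an eigenvector of $e^M$. We have $\la\ne0$, because $\Phi(0,x)=(-x,x)$. Also $\det(e_3,Me_3,M^2e_3)=\la$, so $e_3$ is cyclic for $M$. Hence $e^M$ is a scalar matrix. It follows that $M$ is diagonalizable, with three distinct eigenvalues that differ by elements of $2\pi i\Z$.

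These eigenvalues are the roots of $\Pi(m)=m^3+\la m^2-2\la m-\la^2$. The sum of their squared differences equals $2(\la^2+6\la)$. It is also real and at most $-24\pi^2$. So $\la=-3+i\tau$ with $\tau$ real and $\tau^2\ge12\pi^2-9$.

The roots have the same real part and their sum is $-\la$, so this real part is $1$. Then $\Pi(1)$ is a product of three purely imaginary numbers. But $\Re\Pi(1)=\tau^2-5\ne0$, a contradiction.\qed

\section{Concluding remarks}\label{s:rem}

The loop that \cite{BCDK} introduces for convenience is already present in the Dirichlet problem, with the gain $z$ in place of $1$. This gain is very small at high frequency, but it decays more slowly than any exponential. That is enough to impose the geometric condition.

\begin{itemize}
\item \textbf{The horizontal parts matter.} Take $\OO=(0,T)\times(l_1,l_2)$ with $0<l_1<l_2<L$. Modulo $L$, it meets the slanted parts of the rays with phases in $(-l_2,T-l_1)$, and the horizontal parts of those with phases in $(0,T)$. So it meets every ray exactly when $T>\max(l_1,L-l_2)$. The slanted parts alone would require $T>L-(l_2-l_1)$, which is the minimal time on the torus \cite{BKL}.

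\item \textbf{Controls without compact support.} Consider $L^2$ controls that merely vanish outside their open sets. Theorem \ref{main} still gives sufficiency. Theorem \ref{neg} rules out null-controllability at time $T$ if the closure of $\OO\cap\{t<T\}$ misses a ray. For such controls, we do not settle the borderline case where some rays meet only the boundary of the control set. Theorem \ref{approx} leaves the analogous case open.

\item \textbf{A single inflow control.} For $h_2$ alone, and for $h_1$ alone with $(b,L)\ne(1,1)$, we keep (FH) as a hypothesis. By Lemma \ref{obs}(i), it concerns only finitely many eigenvalues. Theorems \ref{main}(i), \ref{neg} and \ref{approx}(ii) do not use it.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.

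\bibitem{BKL} K.~Beauchard, A.~Koenig and K.~Le Balc'h. Null-controllability of linear parabolic transport systems. \emph{J. \'Ec. polytech. Math.}, 7:743--802, 2020.

\bibitem{BCDK} K.~Bhandari, S.~Chowdhury, R.~Dutta and J.~Kumbhakar. Boundary null-controllability of 1d linearized compressible Navier--Stokes system by one control force. arXiv:2204.02375, 2022.

\bibitem{CRZ} F.~W. Chaves-Silva, L.~Rosier and E.~Zuazua. Null controllability of a system of viscoelasticity with a moving control. \emph{J. Math. Pures Appl.}, 101:198--222, 2014.

\bibitem{Cho} S.~Chowdhury. Approximate controllability for linearized compressible barotropic Navier--Stokes system in one and two dimensions. \emph{J. Math. Anal. Appl.}, 422:1034--1057, 2015.

\bibitem{CMRR} S.~Chowdhury, D.~Mitra, M.~Ramaswamy and M.~Renardy. Null controllability of the linearized compressible Navier Stokes system in one dimension. \emph{J. Differential Equations}, 257:3813--3849, 2014.

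\bibitem{EGGP} S.~Ervedoza, O.~Glass, S.~Guerrero and J.-P. Puel. Local exact controllability for the one-dimensional compressible Navier--Stokes equation. \emph{Arch. Ration. Mech. Anal.}, 206:189--238, 2012.

\bibitem{FR} H.~O. Fattorini and D.~L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Ration. Mech. Anal.}, 43:272--292, 1971.

\bibitem{KL} A.~Koenig and P.~Lissy. Null-controllability of underactuated linear parabolic-transport systems with constant coefficients. arXiv:2301.00471, 2023.

\bibitem{Kum} J.~Kumbhakar. Null controllability of one-dimensional barotropic and non-barotropic linearized compressible Navier--Stokes system using one boundary control. arXiv:2301.04080, 2023.

\bibitem{LLTT} J.~Le Rousseau, G.~Lebeau, P.~Terpolilli and E.~Tr\'elat. Geometric control condition for the wave equation with a time-dependent observation domain. \emph{Anal. PDE}, 10:983--1015, 2017.

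\bibitem{Lev} B.~Ya. Levin. \emph{Lectures on entire functions}. American Mathematical Society, 1996.

\bibitem{Mai} D.~Maity. Some controllability results for linearized compressible Navier--Stokes system. \emph{ESAIM Control Optim. Calc. Var.}, 21:1002--1028, 2015.

\bibitem{MRR} P.~Martin, L.~Rosier and P.~Rouchon. Null controllability of the structurally damped wave equation with moving control. \emph{SIAM J. Control Optim.}, 51:660--684, 2013.

\bibitem{MRR2} P.~Martin, L.~Rosier and P.~Rouchon. Null controllability of the 1D heat equation using flatness. arXiv:1303.2344, 2013.

\bibitem{Oli} G.~Olive. Compactness-uniqueness method for null controllability. arXiv:2611.14790, 2026.

\bibitem{Ren} M.~Renardy. Backward uniqueness for linearized compressible flow. \emph{Evol. Equ. Control Theory}, 4:107--113, 2015.

\end{thebibliography}
\end{document}
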